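# A Three-Halves Synchronization Rule for Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD averages its workers every $H$ steps, and the choice of $H$ affects the test loss. Slow SDE approximations have motivated the scaling $H\sim\eta^{-1}$ and the Quadratic Synchronization Rule (QSR), $H\sim\eta^{-2}$, where $\eta$ is the learning rate. These approximations compare drift terms, and they cannot distinguish the exponents in between. We determine the test loss itself, with matching upper and lower bounds, for overparameterized sparse regression, matrix sensing and quadratic networks trained with isotropic gradient noise. With enough workers and a long enough run, the distance to the teacher is of order $H\eta^2+1/(H\eta)$. The best period is therefore $H\asymp\eta^{-3/2}$, which gives test loss of order $\eta$. Parallel SGD, the linear rule and QSR with a fixed small coefficient all have test loss bounded away from zero as $\eta\to0$. A tapered version of the new rule reaches loss $O(\eta)$ with $O(\log^5(1/\eta))$ communication rounds.

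## 1 Introduction

In Local SGD, $K$ workers run SGD independently and average their parameters every $H$ steps. Most analyses regard a large $H$ as a way of saving communication at some cost in optimization (Stich, 2019; Woodworth et al., 2020).

The period also changes which solution is found. Lin et al. (2020) observed that local steps can raise test accuracy. Gu et al. (2023) showed that, for $H\sim\eta^{-1}$, they strengthen a drift toward flat minima. Gu et al. (2024) showed that this drift becomes $K$ times that of parallel SGD when $H=(\alpha/\eta)^2$ with small $\alpha$. They proposed this scaling as QSR and supported it with ImageNet experiments.

The question behind that proposal is which exponent gives the smallest test loss. Their theory does not settle it. It bounds no test loss, and all periods with $\eta^{-1}\ll H\ll\eta^{-2}$ have the same Slow SDE. It also assumes that the Hessian has constant rank on the set of minimizers. In the models studied here, the minimizers with zero test loss are exactly those at which the rank drops.

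**Our Contributions.** We analyze the discrete algorithm at these singular minimizers.

1. For three teacher–student models with isotropic gradient noise, we prove that the error of the last iterate is of order $H\eta^2+1/(H\eta)$ throughout the range $C\eta^{-1}\le H\le c\eta^{-2}$. Shorter periods leave an error bounded away from zero (Theorem 3.1).
2. It follows that $3/2$ is the unique best exponent in $[0,2]$. Every other exponent loses a power of $\eta$.
3. We give a schedule that attains the same error as $H\asymp\eta^{-3/2}$ with polylogarithmically many rounds (Theorem 3.2).

## 2 Our Method: Three-Halves Synchronization Rule

**Local SGD.** In round $j$, every worker starts from the global iterate $\bar\theta_j$ and takes $H$ stochastic gradient steps with learning rate $\eta$. The workers share one training set and use independent randomness. The average of their endpoints is $\bar\theta_{j+1}$. We measure *slow time* in units of $\eta^{-2}$ steps and write
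$$h=H\eta^2,\qquad \beta=H\eta,\qquad \kappa=h+\frac1\beta .$$
Since $h/\beta=\eta$, we always have $\kappa\ge2\sqrt\eta$.

**Three-Halves Synchronization Rule.** The rule minimizes $\kappa$ up to a constant factor:
$$H=\lceil\eta^{-3/2}\rceil .$$

**Tapering.** Only the final rounds need to be this short. The *tapered rule* with parameter $\varepsilon$ is defined backward from the end of training. A round that is followed by $N$ further steps has length
$$H=\max\{\lceil\eta^{-3/2}\rceil,\ \lfloor\varepsilon N\rfloor\}.$$
Rounds are added until the total slow time reaches the budget $T$.

## 3 Theoretical Guarantees for the Three-Halves Rule

**Setup.** The parameter $\theta$ is a $d\times d$ matrix. On input $X$ the model predicts $\langle X,W\rangle$, where $W=\theta\theta^\top$. Labels come from a fixed teacher $W_*\succeq0$ of rank $s$, with $1\le s<d$. We consider three models.

| Model | $\theta$ and $W_*$ | Input $X_i$ | $d_*$ | $d_0$ |
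|---|---|---|---|---|
| (S) Sparse regression | diagonal | diagonal | $s$ | $d-s$ |
| (M) Matrix sensing | full | symmetric | $ds-\binom s2$ | $(d-s)^2$ |
| (Q) Quadratic network | full | $a_ia_i^\top$ | $ds-\binom s2$ | $(d-s)^2$ |

Here $d_*$ counts the teacher's degrees of freedom and $d_0$ counts the redundant ones. The $n$ inputs (the vectors $a_i$ in (Q)) are i.i.d. with a Lebesgue density. Put
$$r_i=\tfrac12\langle X_i,W-W_*\rangle,\qquad L=\tfrac12|r|^2,\qquad \operatorname{err}(\theta)=\|W-W_*\|_F .$$
If $X$ has a finite second moment, the test loss is comparable to $\operatorname{err}^2$. Let $\Gamma=\{L=0\}$ be the set of interpolators, and let $Z=\{W=W_*\}\subset\Gamma$.

A local step is
$$\theta\leftarrow\theta-\eta\sum_i w_ir_i\nabla r_i+\eta\nu .$$
The minibatch weights $w_i$ are bounded with mean one. The noise $\nu$ is independent of them, bounded and centered, with identity covariance. Both are redrawn at each step. Other noise levels and normalizations of $L$ reduce to this one by rescaling. Some noise besides minibatch noise is needed, because the latter vanishes on $\Gamma$.

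**Definition 3.1 (Effective dimension).** For $m\ge1$, let $\delta_m=d_0-(m+1)(n-d_*)$.

**Assumption 3.1.** We have $n>d_*$, $\delta_1\ge2$ and $\delta_K<0$. Training starts at a point $\bar\theta_0\in\Gamma\setminus Z$.

Thus the run begins at an arbitrary overfitting solution. For example, in (S) the inequalities hold whenever $s<n\le d/3$ and $K\ge(d-s)/(n-s)$. For Gaussian inputs, overfitting solutions then exist with probability tending to one as $d\to\infty$ (Wendel, 1962).

**Theorem 3.1 (Error as a function of the period).** *For almost every training set, the following holds under Assumption 3.1. For each $p\in(0,1)$ there is $T_0$ such that every $T\ge T_0$ admits constants $c,C>0$ with the property below. Let $\eta\le c$, $1\le H\le c\eta^{-2}$ and $R=\lfloor T/h\rfloor$. Then, with probability at least $1-p$:*

1. *If $H\ge C/\eta$, then*
$$c\Big(H\eta^2+\frac1{H\eta}\Big)\le\operatorname{err}(\bar\theta_R)\le C\Big(H\eta^2+\frac1{H\eta}\Big).$$
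2. *If $H<C/\eta$, then $\operatorname{err}(\bar\theta_R)\ge c$.*

**Theorem 3.2 (Few rounds suffice).** *In the same setting, for $T\ge T_0$ and suitable $c,C>0$, run the tapered rule with $\eta\le c$ and $\varepsilon=c/\log^4(1/\eta)$. It uses at most $C\log^5(1/\eta)$ rounds, and its last iterate has error at most $C\sqrt\eta$ with probability at least $1-p$.*

The constants may depend on the data, $K$, the noise laws, $\bar\theta_0$, $p$ and $T$. They do not depend on $\eta$ or $H$. Both proofs are in Appendix B.

**Interpretation.** Away from $Z$, and for $\eta^{-1}\ll H\ll\eta^{-2}$, the iterates follow a diffusion on $\Gamma$. Its squared distance to $Z$ is comparable to the error and behaves like a squared Bessel process of dimension $\delta_K$. A negative dimension means attraction. For parallel SGD the dimension is $\delta_1>0$, which means repulsion.

At error level $b$, the attraction needs two conditions. The smallest nonzero Hessian eigenvalues are of order $b$, and a round must let the workers relax in those directions. This requires $H\eta b\gg1$. The workers must also stay closer to one another than to $Z$, which requires $H\eta^2\ll b$. The attraction therefore stops at $b\asymp\kappa$.

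**Comparison of different scalings.** Theorem 3.1 gives these orders as $\eta\to0$.

| Period | Test loss |
|---|---|
| $H=O(\eta^{-1})$, including parallel SGD | bounded away from $0$ |
| $H=\eta^{-\gamma}$, $1<\gamma<3/2$ | $\eta^{2\gamma-2}$ |
| $H=\eta^{-3/2}$ | $\eta$ |
| $H=\eta^{-\gamma}$, $3/2<\gamma<2$ | $\eta^{4-2\gamma}$ |
| QSR, $H=(\alpha/\eta)^2$ with $\eta^{1/4}\le\alpha\ll1$ | $\alpha^4$ |

The approximation theorem of Gu et al. (2024) takes $\alpha=\eta^{o(1)}$. In that regime the test loss of QSR exceeds that of the three-halves rule by a factor $\eta^{-1+o(1)}$.

## 4 Discussions and Future Directions

In these models the best synchronization exponent is determined by the singular minimizers. The result concerns a constant learning rate, noiseless labels and isotropic gradient noise. It makes no claim about the ImageNet experiments of Gu et al. (2024), which use decaying learning rates and tuned coefficients, and we report no experiments. Periods longer than $c\eta^{-2}$ are not covered. We also do not bound $T_0$ or the constants in terms of the dimension, and they may be exponentially large.

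The loss here grows quartically in the redundant directions. Deeper parameterizations have flatter singularities, and their best exponent remains open.

## References

- C. Baldassi et al. Unreasonable effectiveness of learning neural networks. *PNAS*, 2016.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse. arXiv:2306.04251, 2023.
- X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does Local SGD generalize better than SGD? *ICLR*, 2023.
- X. Gu, K. Lyu, S. Arora, J. Zhang, L. Huang. A quadratic synchronization rule for distributed deep learning. *ICLR*, 2024.
- J. HaoChen, C. Wei, J. Lee, T. Ma. Shape matters: understanding the implicit bias of the noise covariance. *COLT*, 2021.
- G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.
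- H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
- M. Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840, 2026.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? *ICLR*, 2022.
- T. Lin, S. Stich, K. Patel, M. Jaggi. Don't use large mini-batches, use Local SGD. *ICLR*, 2020.
- K. Patel et al. What's in a smoothness constant? arXiv:2607.14731, 2026.
- G. Schwarz. Smooth functions invariant under the action of a compact Lie group. *Topology*, 1975.
- S. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.
- J. Wang, G. Joshi. Adaptive communication strategies to achieve the best error-runtime trade-off in local-update SGD. *MLSys*, 2019.
- J. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.
- D. Wipf, B. Rao. Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Process.*, 2004.
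- B. Woodworth et al. Is Local SGD better than minibatch SGD? *ICML*, 2020.

## A Additional Related Works

**Optimization perspectives on $H$.** Convergence bounds for Local SGD, including the recent ones of Patel et al. (2026), control the objective being optimized. They do not distinguish among interpolators. Wang and Joshi (2019) proposed decreasing $H$ during training to improve the error–runtime trade-off.

**Implicit bias of noise.** Tracking the gradient flow projection is due to Katzenberger (1991) and Li et al. (2022). The latter also identified the log-determinant drift of isotropic noise. The $K$-fold drift on the regular part of $\Gamma$ is that of Gu et al. (2024). We rederive it because we need estimates that are uniform near $Z$. In model (S), HaoChen et al. (2021) proved that label noise recovers the teacher and that Langevin dynamics can lack a stationary law. Coupled replicas favor flat regions in Baldassi et al. (2016), and log-determinant penalties favor sparsity in Wipf and Rao (2004).

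**Singular minimizers.** Chen et al. (2023) study attraction to degenerate subnetworks under multiplicative noise. Larsson (2026) describes Bessel-type behavior of a single Langevin process near singular zero sets. Neither work concerns synchronization. Our correctors follow the perturbed test function method (Kushner, 1984).

## B Supplementary Materials for Section 3

**Proof outline.** Section B.1 describes the geometry near $Z$ and constructs two Lyapunov functions. Section B.2 analyzes a single round. Section B.3 uses the first function to prove attraction down to scale $\kappa$. Section B.4 uses the second to prove that the error does not fall below that scale.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the data, $K$, the noise laws and the bounded region considered. They never depend on $\eta$, $H$ or the local scales $\ell,v$. Matrices carry the Frobenius norm.

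### B.1 Geometry of the Minimizers

Let $\mathcal U$ be the parameter space and $\mathcal S$ the symmetric matrices in it. Write $\mathcal X(M)=(\langle X_i,M\rangle)_i$, and $X(y)=\sum_iy_iX_i$ for $y\in\mathbb R^n$. The Jacobian $J=\partial r$ satisfies $J^\top y=X(y)\theta$. Hence $\nabla L=X(r)\theta$, and $G=JJ^\top$ is a linear function of $W$.

Let $\Pi$ be the orthogonal projector onto $\ker W_*$, and put
$$x=\Pi\theta,\qquad Y=xx^\top,\qquad\rho=|x|^2,\qquad e(\theta)=\operatorname{dist}(\theta,\Gamma).$$
The space $\mathcal T=\{M\in\mathcal S:\Pi M\Pi=0\}$ has dimension $d_*$. Let $E=\mathcal X(\mathcal T)$, and split $y=y_\parallel+y_\perp$ along $E\oplus E^\perp$. Note that $y\in E^\perp$ if and only if $X(y)=\Pi X(y)\Pi$.

**Lemma B.1 (Generic data).** *Almost surely:*

1. *$\mathcal X$ is injective on $\mathcal T$.*
2. *$G$ is invertible on $\Gamma\setminus Z$.*
3. *If $0\ne x\in\Pi\mathcal U$ and $\mathcal X(xx^\top)\in E$, then $X(y)x\ne0$ for all $0\neq y\in E^\perp$.*
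4. *If $\theta\ne0$ and $\mathcal X(\theta\theta^\top)=0$, then $G(\theta)$ is invertible.*

*Proof.* Let $M(u)$ be a polynomial map into $\mathcal S$. We claim that, almost surely, whenever $\mathcal X(M(u))=0$ and $X(y)\perp\operatorname{range}\partial M(u)$, we have $y_iM(u)=0$ for all $i$ in (S) and (M), and $y_iM(u)a_i=0$ for all $i$ in (Q).

The violating datasets form a semialgebraic set. If it had positive measure, semialgebraic choice would give a $C^1$ violating pair $(u,y)$ on an open set of datasets (Bochnak et al., 1998). Differentiate $\langle X_l,M(u)\rangle=0$ with respect to the $i$th input, multiply by $y_l$, and sum over $l$. The terms containing derivatives of $u$ cancel. What remains is the claimed identity, a contradiction.

Apply the claim to $\theta\theta^\top-W_*$ for part 2, to $xx^\top+M'$ with $M'\in\mathcal T$ for parts 1 and 3, and to $\theta\theta^\top$ for part 4. For part 1, take $x=0$ and any nonzero $y\in E^\perp$, which exists since $n>d_*$. Each part follows once we show that $y\ne0$ forces $M=0$. In (S) and (M) this is immediate.

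In (Q), any $d$ inputs are linearly independent, so $M=0$ if $y$ has at least $d$ nonzero entries. If it has fewer, then $X(y)\theta=0$ (part 2) or $X(y)W_*=0$ (parts 1 and 3) forces $a_i^\top W_*a_i=0$ for some $i$. This has probability zero. Part 4 is vacuous in (Q), because $n>d$. ∎

Fix such a dataset. We record three consequences.

**(G1)** Since $W-W_*-Y\in\mathcal T$, the matrix $W-W_*$ is a linear function of $(r_\parallel,Y)$, and $r_\perp=q(Y)$ is a linear function of $Y$. Thus $\operatorname{err}\asymp|r_\parallel|+\rho$ and $|r_\perp|\lesssim\rho$.

**(G2)** In the splitting $E\oplus E^\perp$,
$$G=\begin{pmatrix}\mathsf A(Y)&\mathsf B(Y)\\ \mathsf B(Y)^\top&\mathsf C(Y)\end{pmatrix}+O(|r_\parallel|),$$
with no error in the last block. Here $\mathsf A$ is affine with $\mathsf A(0)\succ0$, and $\mathsf B,\mathsf C$ are linear. By part 3 and homogeneity, $\mathsf C\asymp\rho I$ when $|q|\le c\rho$. With part 2, this gives $G\succeq c\rho I$ on bounded subsets of $\Gamma$.

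**(G3)** The set $Z$ is a compact manifold of dimension at most $d_*$. For $z\in Z$, part 1 gives
$$\ker J(z)=T_zZ\oplus\mathcal N_z,\qquad\mathcal N_z=\{x\in\Pi\mathcal U:xz^\top=0\}.$$
Here $\dim\mathcal N_z=d_0$, and $\Pi$ annihilates $T_zZ$. For $\theta$ near $Z$, take the nearest $z$ and write $\theta-z=\Delta_0+\Delta_1$, with $\Delta_0\in\mathcal N_z$ and $\Delta_1\perp\ker J(z)$. Then $|\Delta_1|\lesssim|r|+|\theta-z|^2$ and $|\Delta_0|\le\sqrt\rho+|\Delta_1|$. So $|\theta-z|\lesssim\sqrt\rho+|r|$ and $x=\Delta_0+O(\rho+|r|)$.

Also, $y\cdot J\nabla\rho=2\operatorname{tr}(X(y)(W-W_*)\Pi)$. Therefore, for a linear map $b$,
$$J\nabla\rho=\big(b(Y)+O(|r_\parallel|),\ 4r_\perp\big).\tag{1}$$

On the manifold $\Gamma\setminus Z$, let $P$ be the tangent projector and define
$$\mathcal A_mf=\Delta_\Gamma f-\tfrac m2\langle\nabla_\Gamma\log\det G,\nabla_\Gamma f\rangle .$$

**Lemma B.2.** *As $\rho\to0$ on $\Gamma\setminus Z$, we have $|\nabla_\Gamma\rho|^2=4\rho+O(\rho^2)$ and $\mathcal A_m\rho=2\delta_m+O(\sqrt\rho)$. As $|\theta|\to\infty$ on $\Gamma$, we have $\mathcal A_m|\theta|^2\le2\delta_m+o(1)$.*

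*Proof.* For $y=G^{-1}J\nabla f$ we have $\nabla_\Gamma f=\nabla f-X(y)\theta$ and $\Delta_\Gamma f=\operatorname{tr}(P\nabla^2f)+O(|y|)$.

Near $Z$, all blocks of $G^{-1}$ are $O(1)$ except the last, which is $\mathsf C^{-1}+O(1)$. For $f=\rho$, equation (1) gives $y=O(\rho)$ and the gradient formula. In the direction $\nabla_\Gamma\rho$ we have $\dot W=O(\rho)$ and $\dot Y=4Y+O(\rho^2)$. So the derivative of $\log\det G$ is $4(n-d_*)+O(\rho)$.

By (G2) and (G3), the normal space is within $O(\sqrt\rho)$ of the sum of $\operatorname{range}J(z)^\top$ and an $(n-d_*)$-dimensional subspace of $\mathcal N_z$. Hence $\Delta_\Gamma\rho=2(d_0-n+d_*)+O(\sqrt\rho)$. This gives $\mathcal A_m\rho$.

At infinity, Lemma B.1(4) gives $G\succeq c|\theta|^2I$, while $J\nabla|\theta|^2=2\mathcal X(W_*)$. Thus $y\to0$, and the same calculation gives $\mathcal A_m|\theta|^2\to2(\dim\mathcal U-(m+1)n)$. Finally, $\dim\mathcal U\le d_0+2d_*$. ∎

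Let $\Phi(\theta)$ be the limit of gradient flow from $\theta$.

**Lemma B.3 (Projection at every scale).** *Let $\zeta\in\Gamma\setminus Z$ lie in a bounded set, and put $\ell^2=\rho(\zeta)$. On a ball $B_\zeta$ of radius $c\ell$ about $\zeta$, the map $\Phi$ is smooth, and*
$$|\partial^j\Phi|\lesssim\ell^{1-j}\ \ (1\le j\le3),\qquad|\theta-\Phi(\theta)|\lesssim e\lesssim|r|/\ell .$$
*If $\theta'$ is a nearest point of $\Gamma$, then $\frac12|r|^2\le\langle\nabla L,\theta-\theta'\rangle\le\frac32|r|^2$. Along the flow, $\int_0^\infty|r|^2dt\asymp e(\theta)^2$.*

*For $g=f\circ\Phi$ we have $\nabla g\cdot\nabla L=0$. At $\zeta$, moreover, $\partial\Phi=P$, $\operatorname{tr}(P\nabla^2g)=\Delta_\Gamma f$ and $\Delta g=\mathcal A_1f$.*

*Proof.* Put $G_0=G(\zeta)$, $u=G_0^{-1/2}r$ and $\hat J=G_0^{-1/2}J$. On the complex ball of radius $c\ell$, $\hat J$ is bounded and $\hat J\hat J^\top=I+O(c)$. The flow satisfies $\dot\theta=-\hat J^\top G_0u$ and $\dot u=-\hat J\hat J^\top G_0u$. Since $\int_0^\infty\|G_0\exp(-tG_0)\|dt\le n$, Duhamel's formula gives
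$$\int_0^t|G_0u|\le n|u(0)|+O(c)\int_0^t|G_0u| .$$
So the trajectory has length $O(|u(0)|)=O(|\theta-\zeta|)$. From a smaller ball it never exits, and it converges to a point of $\Gamma$. The limit is holomorphic by Vitali's theorem, and Cauchy's estimates bound its derivatives.

The length bound gives $e\lesssim|r|/\ell$. Since $\Phi$ is Lipschitz and fixes $\Gamma$, we get $|\theta-\Phi|\lesssim e$. Next, $J(\theta-\theta')=r+O(e^2)$, and $e^2\lesssim c|r|$. This proves the inner product bounds. They imply $-\frac{d}{dt}e^2\asymp|r|^2$ almost everywhere along the flow.

The identity $\nabla g\cdot\nabla L=0$ expresses invariance under the flow. Differentiating it once at $\zeta$ shows that $\nabla g$ is tangent. This gives $\partial\Phi=P$ and the first trace. Differentiating twice gives
$$\nabla^2g\,\nabla^2L+\nabla^2L\,\nabla^2g+\nabla^3L[\nabla g]=0 .$$
Taking the trace against the pseudoinverse of $\nabla^2L=J^\top J$ yields $2\operatorname{tr}((I-P)\nabla^2g)=-\langle\nabla_\Gamma\log\det G,\nabla_\Gamma f\rangle$. ∎

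The balls $B_\zeta$ do not cover a neighborhood of $Z$. The next lemma supplies substitutes for $\Phi$ on a full neighborhood. Put $Q_v=|r_\parallel|^2+|r_\perp|^2/v$.

**Lemma B.4 (Correctors).** *Near $Z$ there are maps $\tilde\theta(\theta)\in\mathcal U$ and $V(\theta)\ge0$, with Lipschitz first derivatives, such that:*

1. *$\tilde\theta=\theta+O(|r|)$ and $\partial\tilde\theta[J^\top y]=X(y_\perp)x+O(|r||y|)$. At $z\in Z$, $\partial\tilde\theta$ is the orthogonal projector onto $\ker J(z)$.*
2. *$V\asymp\rho+|r|^2$, and $V=\rho$ on $\Gamma$. Also $|\nabla V|\lesssim\sqrt V$, $\nabla^2V\succeq-C\sqrt V I$ almost everywhere, and $|r|^2\le\nabla V\cdot\nabla L\lesssim|r|^2$.*
3. *On $B_\zeta$, for $\zeta$ near $Z$, we have $V-\rho\circ\Phi\asymp e^2$.*
4. *If $v=V(\theta)>0$ and $Q_v(\theta)\le cv$, then $e(\theta)^2\lesssim Q_v(\theta)$.*

*Proof.* Let $\chi$ be a smooth cutoff of $|q|^2/\rho^2$, equal to one near zero and supported where $\mathsf C\asymp\rho I$. Define
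$$\mathsf N=\chi\mathsf B\mathsf C^{-1},\qquad\hat r=(\mathsf A-\mathsf N\mathsf B^\top)^{-1}(r_\parallel-\mathsf Nr_\perp)\in E .$$
The functions $\mathsf N\mathsf B^\top$ and $\mathsf Nr_\perp$ are homogeneous of degree two in $x$ and smooth for $x\ne0$. Hence $\hat r$ has a Lipschitz derivative. Also $|\hat r|\lesssim|r|$.

In the direction $J^\top y$ we have $\dot r=Gy$ and $|\dot Y|\lesssim|y|(\rho+|r|)$. By (G2),
$$(I,-\mathsf N)Gy=(\mathsf A-\mathsf N\mathsf B^\top)y_\parallel+(1-\chi)\mathsf By_\perp+O(|r||y|).$$
Where $\chi<1$ we have $\rho\lesssim|r_\perp|$, so the middle term is $O(|r||y|)$. Differentiating the coefficients of $\hat r$ contributes $O(|\dot Y||r|+|\dot Y||r_\perp|/\rho)=O(|r||y|)$. Thus
$$\partial\hat r[J^\top y]=y_\parallel+O(|r||y|),$$
and $\tilde\theta=\theta-X(\hat r)\theta$ satisfies part 1.

Set $V=\rho-b(Y)\cdot\hat r+C_1L$. By (1) and (G2),
$$\nabla V\cdot\nabla L\ge4|r_\perp|^2+(cC_1-C)|r_\parallel|^2-O\big((1+C_1)\operatorname{err}\cdot|r|^2\big),$$
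and this derivative is $O(|r|^2)$. Choose $C_1$ large, and then the neighborhood small. For the Hessian bound, note that $\rho$ is convex, $\nabla^2L\succeq-C|r|I$, and $\nabla^2(b\cdot\hat r)=O(|r|+\sqrt\rho)$. The other claims in part 2 follow directly from the formula. Integrating $\nabla V\cdot\nabla L$ along the flow gives part 3.

In part 4 we have $\rho\asymp v$ and $\mathsf C\asymp vI$. By (G2), the Jacobian of $(r_\parallel,r_\perp/\sqrt v)$ has a bounded right inverse. This map has second derivatives $O(v^{-1/2})$ and norm $\sqrt{Q_v}\le\sqrt{cv}$ at $\theta$. Newton's method finds a zero within distance $O(\sqrt{Q_v})$. ∎

We use Hopf's barrier construction in the following form.

**Lemma B.5.** *Let $\mathcal L$ be a smooth second-order elliptic operator on a manifold, with no zeroth-order term. Let $\mathcal O$ be an open set meeting every component, and let $\mathcal K$ be compact. There is $u\in C_c^\infty$ with $\mathcal Lu\ge\mathbf 1_{\mathcal K}$ outside $\mathcal O$.*

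*Proof.* Call a point good if it lies in $\mathcal O$, or if $\mathcal Lu>0$ there for some $u\in C_c^\infty$ satisfying $\mathcal Lu\ge0$ outside $\mathcal O$. The good set is open.

Any limit point of this set lies in a coordinate ball, of some radius $t$, centered at a good point $\zeta$. For large $m$, the bump $u_0=\exp(-m/(t^2-|\cdot-\zeta|^2))$ has $\mathcal Lu_0>0$ in that ball outside an arbitrarily small neighborhood of $\zeta$. Either this neighborhood lies in $\mathcal O$, or we can repair it by adding a multiple of the function belonging to $\zeta$. So the good set is also closed, and every point is good. Cover $\mathcal K\setminus\mathcal O$ and add finitely many of these functions. ∎

For the lower bounds, consider the following operator on $\mathcal N=\Pi\mathcal U\Pi\cong\mathbb R^{d_0}$:
$$\mathcal L=\tfrac1{2m}\Delta-\langle X(q(xx^\top))x,\nabla\rangle .$$
It maps functions of $Y=xx^\top$ to functions of $Y$.

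**Lemma B.6 (A repelling function).** *For each $m\ge1$ there is a smooth function $\psi\ge0$ of $Y\succeq0$ with $\mathcal L\psi\ge1$ and*
$$\psi\lesssim1+\rho,\quad|\psi'|\lesssim1,\quad|\psi''|\lesssim(1+\rho)^{-1},\quad|\psi'''|\lesssim(1+\rho)^{-3/2},$$
*where primes denote derivatives in $Y$. Moreover, $|\langle\nabla_x\psi,X(y)x\rangle|\lesssim|y|(1+|q|)$ for $y\in E^\perp$.*

*Proof.* Where $|q|\le c\rho$, put $t=q^\top\mathsf C^{-1}q/\rho\asymp|q|^2/\rho^2$. In the direction $X(y)x$,
$$\dot\rho=4y\cdot q,\qquad\rho\dot t=2y\cdot q+O(|y||q|\sqrt t).\tag{2}$$
Take $\epsilon$ small and $t_0\ll\epsilon^2$. Multiply $1-(2+\epsilon)t$ by a smooth nonincreasing cutoff that equals one on $[0,t_0]$ and vanishes beyond $2t_0$. Call the product $\vartheta$. Then $\vartheta'\le-(2+\epsilon)\vartheta$.

Put $\psi_0=\rho\,\vartheta(t)$, extended by zero. By (2), the first-order term of $\mathcal L\psi_0$ is nonnegative. On $\{q=0\}$,
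$$\Delta\psi_0=2\delta_1-2\epsilon(n-d_*)>0 .$$
By homogeneity, $\mathcal L\psi_0\ge c$ on a conic neighborhood of $\{q=0\}$, and $\mathcal L\psi_0\ge-C$ elsewhere. Furthermore,
$$\mathcal L(1+\rho)^{-1/2}=(2|q|^2+O(1))(1+\rho)^{-3/2},$$
which tends to infinity with $\rho$ outside that neighborhood. Cut off $\psi_0$ near the origin and set $\psi_1=\psi_0+(1+\rho)^{-1/2}$. Then $\mathcal L\psi_1\ge c$ outside a ball $\mathcal K$.

Let $\phi$ be smooth, convex and nondecreasing, vanishing up to $\max_{\mathcal K}\psi_1$, with slope one at large arguments. Then $\mathcal L\phi(\psi_1)\ge c\phi'(\psi_1)$. Since $\Gamma\ne Z$, the cone $\{q=0\}$ is nontrivial. So $\psi_1$ is unbounded and $\mathcal O=\{\phi'(\psi_1)>1/2\}$ is nonempty.

Take $u$ from Lemma B.5 and average it over right multiplication by the orthogonal matrices of $\mathcal N$. A smooth function invariant under a compact linear group is a smooth function of the generating polynomial invariants (Schwarz, 1975). Hence $u$ is a smooth function of $Y$. For $1\ll C\ll C'$, the function $\psi_1+Cu+C'\phi(\psi_1)$ has image under $\mathcal L$ bounded below by a positive constant. Rescale it and add a constant to obtain $\psi$.

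The stated bounds follow from homogeneity and (2). For the terms involving $\phi''$ or $\phi'''$, note that $\psi_0\lesssim1$ on their support. Since $\vartheta'^2\lesssim\vartheta$, we have $|\psi_1'|^2\lesssim(1+\rho)^{-1}$ there. ∎

### B.2 Estimates for One Round

Write a local step as $\theta^+=\theta-\eta\nabla L+\eta\xi$. The noise $\xi=\nu+O(|r|)$ is conditionally centered, with covariance $I+O(|r|^2)$.

Within a round, let $\theta_k$ be the workers and $\bar\theta$ their running mean. From now on $r_k$ denotes the residual vector $r(\theta_k)$, and $\bar r=\operatorname{avg}_kr_k$. Put $S=\operatorname{avg}_k|\theta_k-\bar\theta|^2$ and $S'=\operatorname{avg}_k|r_k-\bar r|^2$. Since $r$ is quadratic,
$$\operatorname{avg}_k\nabla L(\theta_k)=J(\bar\theta)^\top\bar r+O(\sqrt{SS'}),\qquad\bar r=r(\bar\theta)+O(S).\tag{3}$$
Likewise,
$$\langle\nabla L(\theta_k)-\nabla L(\theta_l),\theta_k-\theta_l\rangle=|r_k-r_l|^2+O\big((|r_k|+|r_l|)|\theta_k-\theta_l|^2\big).$$
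Averaging over pairs gives
$$\mathbb E[S^+\mid\text{past}]\le(1+C\eta\max_k|r_k|)S-2\eta S'+C\eta^2.\tag{4}$$
In the next two lemmas, the round starts at $\theta$ and returns $\bar\theta$.

**Lemma B.7 (A round near a regular point).** *Let $\zeta,\ell$ be as in Lemma B.3 and let $\omega$ be small. Suppose $|\theta-\zeta|\le\omega^2\ell$ and $\kappa\le\omega^4\ell^2$. Put $h_+=h+e(\theta)^2$. Let $\mathcal E$ be the event that all workers stay within $\omega\ell$ of $\zeta$. Then $\mathbb P(\mathcal E^c)\lesssim(h/\ell^2)^4$, and:*

1. *Each endpoint differs from $\Phi(\theta)+\eta P\sum_t\nu_t$ by a vector with second moment $O(\omega^2h_+)$ on $\mathcal E$. Here $P=P(\zeta)$, and $\nu_t$ is that worker's noise.*
2. *$\mathbb E[e(\bar\theta)^2;\mathcal E]\lesssim(\kappa/\ell^2)h_+$.*
3. *If $g=f\circ\Phi$ satisfies $|\nabla^jg|\le\ell^{2-j}$ on $B_\zeta$ for $1\le j\le3$, then*
$$\mathbb E[g(\bar\theta)-g(\theta);\mathcal E]=\frac h{2K}\mathcal A_Kf(\zeta)+O(\omega h_+).$$

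*Proof.* Stop each worker separately when it leaves the ball. Until then, Lemma B.3 gives
$$e(\theta_{t+1})^2\le(1-c\eta\ell^2)e(\theta_t)^2+2\eta\langle\xi_t,\theta_t-\theta_t'\rangle+C\eta^2,$$
$$\Phi(\theta_t)=\Phi(\theta)+M_t+O(h/\ell),\qquad M_t=\eta\sum_{i<t}\partial\Phi(\theta_i)\xi_i .$$
Azuma's maximal inequality for the two martingales gives $\mathbb P(\mathcal E^c)\lesssim\exp(-c\omega^2\ell^2/h)$. This suffices, because $\omega^2\ge(h/\ell^2)^{1/2}$. At the stopped endpoint, the first recursion yields
$$\mathbb Ee^2\lesssim\exp(-c\beta\ell^2)e(\theta)^2+\eta/\ell^2+\ell^2\mathbb P(\mathcal E^c)\lesssim(\kappa/\ell^2)h_+ .$$
Since $\partial\Phi=P+O(\omega)$ in the ball, part 1 follows.

Taylor expansion of $\theta-\Phi(\theta)$ about the mean gives $e(\bar\theta)\lesssim\operatorname{avg}_ke(\theta_k)+S/\ell$. The spread $S$ is at most a constant times the worker average of $|M_H|^2+h^2/\ell^2+e^2$. Also $\mathbb E|M_H|^4\lesssim h^2$ and $e\lesssim\ell$. This proves part 2.

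For part 3, summing the one-step expansions gives $\mathbb Eg(\theta_k)=g(\theta)+\frac h2\Delta g(\zeta)+O(\omega h)$. Averaging subtracts $\frac12\nabla^2g(\zeta)$ applied to the empirical covariance, up to $O(\omega S)$. The stopped workers are independent. By the proof of part 1, their empirical covariance therefore has mean $(1-1/K)hP+O(\omega h_+)$. Finally, $\mathcal A_1-(1-1/K)\Delta_\Gamma=\mathcal A_K/K$. Restricting to $\mathcal E$ costs $O(\ell^2\mathbb P(\mathcal E^c))$. ∎

Near $Z$ we work at a scale $v\ge V(\theta)$, with $v$ and $h/v$ small. Let $D_k$ be $\eta$ times the running sum of $|r_k|^2$. *Stop the round* when some worker has $V(\theta_k)+D_k>2v$ or $|\theta_k-\theta|>C_2\sqrt v$, for a large constant $C_2$. Since $\sqrt V$ is Lipschitz, $V\lesssim v$ on the convex hull of the stopped workers.

**Lemma B.8 (A round near the teacher).**

1. *Fix $\omega\in(0,1)$, and let $v$ and $h/v$ be small enough. With probability $1-O(\exp(-c_\omega v/h))$, the round is not stopped, and*
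$$V(\bar\theta)\le V(\theta)+\omega v-\operatorname{avg}_kD_k,\qquad D_k\ge cQ_v(\theta)-\omega v-C/\beta .$$
2. *If $\beta v\le A$, the stopped round satisfies*
$$\mathbb ES_t\le C_Ah,\qquad\eta\,\mathbb E\sum_{t<\mathrm{stop}}S'_t\le C_Ah,\qquad\mathbb EV(\bar\theta)\le V(\theta)-\mathbb E\operatorname{avg}_kD_k+C_Ah .$$
3. *At step $t$, $\mathbb E[|r_{k,\parallel}|^2;\text{not stopped}]\lesssim v\exp(-c\eta t)+v^4+\eta$.*

*Proof.* By Lemma B.4, $V(\theta_k)+D_k$ is at most $V(\theta)+Ch$ plus a martingale with increments $O(\eta\sqrt v)$. The change in $(I-\Pi)\tilde\theta$ is $O(D_k+h)$ plus a martingale with increments $O(\eta)$. Also $\theta-(I-\Pi)\tilde\theta=O(\sqrt V)$ at every point. Azuma's inequality now bounds the probability of stopping. The Hessian bound gives
$$V(\bar\theta)\le\operatorname{avg}_kV(\theta_k)+C\sqrt v\,S,\tag{5}$$
and $S\lesssim v$. This proves the first inequality of part 1.

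Where $V\lesssim v$, the function $Q_v$ has bounded Hessian and gradient $O(\sqrt v)$. By (G2), $|\nabla Q_v\cdot\nabla L|\lesssim|r|^2$. Hence $Q_v$ falls by at most $CD_k+Ch$ plus a martingale with increments $O(\eta\sqrt v)$. At some step $|r_k|^2\le2v/\beta$, and there $Q_v\lesssim1/\beta$. This proves the second inequality.

For part 2, Cauchy–Schwarz bounds the product of the growth factors in (4) by $\exp(C\sqrt{\beta v})$. Divide (4) by the running product and sum. Then use (5).

For part 3, (G2) gives $(Gr)_\parallel=\mathsf A(0)r_\parallel+O(|r_\parallel|^2+v^2)$. Thus $\mathbb E[|r_\parallel^+|^2\mid\text{past}]\le(1-c\eta)|r_\parallel|^2+C\eta v^4+C\eta^2$. ∎

**Lemma B.9 (Evolution away from the teacher).** *Let $\Omega\subset\Gamma\setminus Z$ be compact and contain $\bar\theta_0$, and let the total slow time be bounded. Put $\zeta_j=\Phi(\bar\theta_j)$, stopped on leaving $\Omega$. Suppose that either (i) $\max_j\kappa_j\to0$, or (ii) $\eta\to0$ and $\beta\le\beta_0$.*

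*After a further stopping of probability $o(1)$, we have $|\bar\theta_j-\zeta_j|=o(1)$ uniformly in $j$. For smooth $f$, before stopping,*
$$\mathbb E[f(\zeta_{j+1})-f(\zeta_j)\mid\text{past}]=\frac{h_j}{2K}\mathcal Gf(\zeta_j)+\epsilon_j,\qquad\sum_j\mathbb E|\epsilon_j|\to0 .$$
*In (i), $\mathcal G=\mathcal A_K$. In (ii), $\mathcal Gf=\mathcal A_1f+O(\sqrt{\beta_0}|\nabla_\Gamma f|)$, with a constant independent of $\Omega$.*

*Proof.* (i) Let $\kappa=\max_j\kappa_j$ and apply Lemma B.7 with $\omega=\kappa^{1/8}$. Freeze the sequence if the hypothesis of that lemma or its event $\mathcal E$ fails. Part 2 gives $\sum_j\mathbb Ee(\bar\theta_j)^2\lesssim\kappa$. So freezing has probability $O(\kappa/\omega^4+\sum_jh_j^4)=o(1)$. Part 3 gives the formula.

(ii) Group the rounds into blocks of between $A/\eta$ and $(A+\beta_0)/\eta$ steps. Choose $A$ so that gradient flow for time $A$ halves $e$ near $\Omega$. By the Azuma and Gronwall inequalities, all workers stay within $O(\eta^{2/5})$ of gradient flow during a block, except with probability $O(\eta^{10})$. Hence, with probability $1-o(1)$, they always stay within $\eta^{1/3}$ of the current $\zeta_j$. Stop if this fails.

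All residuals are now $o(1)$. So (4) gives $\mathbb ES_t\le Ch$ and $\eta\sum_t\mathbb ES_t'\le Ch$ in each round, with $C$ independent of $\Omega$. Expand $g=f\circ\Phi$ along the running mean, using (3). The noise contributes $\frac h{2K}\Delta g+o(h)$. The term $J^\top\bar r$ contributes $o(h)$, since $\nabla g\cdot\nabla L=0$ and $J\nabla g=o(1)$. The remaining term contributes $O(h\sqrt{\beta_0}|\nabla_\Gamma f|)+o(h)$ by Cauchy–Schwarz. ∎

### B.3 Proof of the Upper Bounds

Fix a small $v_0$, and set $V=v_0$ wherever it is larger or undefined.

**Lemma B.10 (Attraction).** *There are $M,v_1,c,C>0$ such that the following holds. Put $\lambda=M\kappa$ and $F=(V+\lambda)^{5/4}$. If $V(\theta)+\lambda\le v_1$, then one round satisfies*
$$\mathbb EF(\bar\theta)\le F(\theta)-ch(V(\theta)+\lambda)^{1/4}+Ch\lambda^{1/4}.\tag{6}$$

*Proof.* Lemma B.8(1), applied at dyadic scales, gives $\mathbb EF(\bar\theta)^2\lesssim F(\theta)^2$. An exceptional event of probability $p'$ therefore contributes $O(F(\theta)\sqrt{p'})$. Write $v=V(\theta)$. We choose a small $\omega$, then a small $\gamma$, then a large $M$, and finally a small $v_1$.

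*Case 1: $v>\lambda$ and $Q_v(\theta)\le\gamma v$.* By Lemma B.4(4), a nearest point $\zeta\in\Gamma$ has $\ell^2\asymp v$ and $|\theta-\zeta|\le\omega^2\ell$. For $f=(\rho+\lambda)^{5/4}$, Lemma B.2 and $\delta_K\le-1$ give
$$\mathcal A_Kf=\tfrac54(\rho+\lambda)^{1/4}\Big(2\delta_K+\frac\rho{\rho+\lambda}+O(\sqrt\rho)\Big)\le-cv^{1/4}.$$
Also $F-f\circ\Phi\asymp v^{1/4}e^2$ by Lemma B.4(3). Apply Lemma B.7 to a constant multiple of $v^{-1/4}f$. Its parts 2 and 3 give
$$\mathbb EF(\bar\theta)-F(\theta)\le v^{1/4}\big(-ch-ce(\theta)^2+C\omega h_++Ch^2/v\big),$$
which implies (6).

*Case 2: $v>\lambda$ and $Q_v(\theta)>\gamma v$.* Both $h$ and $1/\beta$ are at most $v/M$. Use Lemma B.8(1) with its parameter much smaller than $\gamma$. It gives $V(\bar\theta)\le(1-c\gamma)v$ outside an event of probability $O(\exp(-c_\gamma M))$. So $\mathbb EF$ falls by a fixed fraction, which implies (6).

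*Case 3: $v\le\lambda$.* Stop the round at scale $\lambda$. If $\beta h\le1$, then $\beta\lambda\le2M$ and Lemma B.8(2) gives $\mathbb ES\le C_Mh$. Otherwise $S\lesssim\lambda\le2Mh$. In the stopped region, $\nabla F\cdot\nabla L\ge0$ and $|\nabla^2F|\lesssim\lambda^{1/4}$. So the local steps and the averaging raise $\mathbb EF$ by at most $C_Mh\lambda^{1/4}$. Stopping contributes $O(\lambda^{5/4}\exp(-c\lambda/h))=O(h\lambda^{1/4})$. Enlarging $C$ gives (6). ∎

*Proof of the upper bound in Theorem 3.1, and of Theorem 3.2.* In both schedules $\kappa_j$ is nonincreasing. The choice of constants lets us assume that $\max_j\kappa_j$ is as small as needed.

**Reaching a neighborhood of $Z$.** Fix $v_2\ll v_1$ with $v_2<\rho(\bar\theta_0)$. Every component of $\Gamma\setminus Z$ meets $\{\rho<v_2\}$. Indeed, write $\theta=W^{1/2}U$ with $U\in\mathcal U$ orthogonal, and follow the path $((1-t)W+tW_*)^{1/2}U$.

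Lemmas B.2 and B.5 now give a function $f=|\theta|^2-Cu+C'\ge|\theta|^2$ with $\mathcal A_Kf\le-1$ on $\{\rho\ge v_2\}$. Apply Lemma B.9(i) on $\Gamma\cap\{\rho\ge v_2,|\theta|\le\Lambda\}$. The probability of staying there for slow time $T_1$ is $O(f(\bar\theta_0)/T_1)+o(1)$. The probability of leaving through $|\theta|=\Lambda$ is at most $f(\bar\theta_0)/\Lambda^2+o(1)$. For large $T_1$ and $\Lambda$, the run therefore reaches $V\le2v_2$ by time $T_1$ with probability at least $1-p/8$. Set $T_0=2T_1+4$.

**Descending to the final scale.** Let $\kappa$ now denote the value in the last round. For a large $A$, put
$$V_j=V(\bar\theta_j),\qquad\lambda_j=M\kappa_j,\qquad\tau_j=A\kappa+\sum_{i\ge j}h_i,\qquad N_j=\Big(\frac{V_j+\lambda_j}{\tau_j}\Big)^{5/4}.$$
Start at the entrance time, when $\tau_j\ge T/2$. Stop when $V_j+\lambda_j>c_1\tau_j$, where $c_1=\min\{c/2,v_1/(2T)\}$ and $c$ is the constant in (6).

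Before stopping, the negative term of (6) exceeds the increase caused by the shrinking denominator. Thus
$$\mathbb E[N_{j+1}-N_j\mid\text{past}]\lesssim h_j\kappa_j^{1/4}\tau_j^{-5/4}.$$
By Markov's inequality, the probability of stopping is at most
$$C(v_2/v_1)^{5/4}+C_T\sum_jh_j\kappa_j^{1/4}\tau_j^{-5/4},$$
where the first constant is independent of $T$. For a constant period, the sum is $O(A^{-1/4})$. For the tapered rule, $\kappa_j\lesssim\sqrt\eta+\varepsilon\tau_j$, so the sum is $O(A^{-1/4}+\varepsilon^{1/4}\log(1/\eta))$. In both cases the probability can be made at most $p/8$.

Consequently, with probability at least $1-p/4$,
$$V_j\le v:=(A+2)\kappa\quad\text{at every synchronization within slow time $2\kappa$ of the end.}\tag{7}$$

**The last round.** Apply Lemma B.8 at scale $v$. Outside probability $O(\exp(-cA))$, we have $S+\rho(\bar\theta_R)\lesssim v$. Part 3 bounds the second moment of each final $r_{k,\parallel}$ by $C_A\kappa^2$, because $\exp(-c\beta)\lesssim\kappa$ and $\eta\le\kappa^2$. By (3), (G1) and Markov's inequality, $\operatorname{err}(\bar\theta_R)\le C\kappa$ with probability at least $1-p/2$.

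For the tapered rule, the last round has $\kappa\asymp\sqrt\eta$. There are $O(1/\varepsilon)$ rounds of minimal length. Each earlier round multiplies the remaining number of steps by at least $1+\varepsilon/2$. So there are $O(\varepsilon^{-1}\log(1/\eta))$ rounds in total. ∎

### B.4 Proof of the Lower Bounds

**Lemma B.11 (Repulsion).** *Start from $V\le v$, with $v$ small, and run for slow time $t\le v$ in one of two ways:*

- *one worker runs for part of a round ($m=1$);*
- *$K$ workers run whole rounds with $\beta v\le A$ ($m=K$).*

*Stop as in Lemma B.8, and also if a round starts with $V>v$. If $\sqrt\eta/t\le u\le1$, then the final mean $\bar\theta$ satisfies*
$$\mathbb P(\text{no stop},\ \operatorname{err}(\bar\theta)\le ut)\le Cu^{c}+C_A\frac{v^{3/2}}{ut}+C_A\sqrt{\frac{\beta t}u}.\tag{8}$$
*The last term is absent for $m=1$.*

*Proof.* Evaluate $r$, $x$ and $V$ at the running mean. Put
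$$\tilde x=\Pi\tilde\theta(\bar\theta),\qquad\tilde q=q(\tilde x\tilde x^\top),\qquad U=\sqrt v\,S+\sqrt{SS'} .$$
Since $\tilde x=x+O(|r|)$, we have $r_\perp=\tilde q+y$ with $y\in E^\perp$ and $|y|\lesssim\sqrt v|r|$. By (3) and Lemma B.4(1),
$$\tilde x^+-\tilde x=-\eta X(\tilde q+y)\tilde x+\eta\,\partial\tilde x[\bar\xi]+O(\eta|r|^2+\eta^2+\eta U),\tag{9}$$
where $\bar\xi$ is the mean noise.

Let $z\in Z$ be nearest to $\bar\theta$, and let $P_z$ project onto $\mathcal N_z$. Lemma B.4(1) and (G3) give $\partial\tilde x=P_z+O(\sqrt v)$ and $|\tilde x-P_z\tilde x|\lesssim V$. So the increment (9) has second moment matrix $\eta^2(P_z/m+O(\sqrt v))$.

Define $\Psi=\sqrt\eta\,\psi(\tilde x\tilde x^\top/\sqrt\eta)$. As a function of $\tilde x$, it is nonnegative, with bounded Hessian and third derivatives $O(\eta^{-1/4})$. Hence $|\nabla\Psi|^2\lesssim\Psi\lesssim v$.

In the Taylor expansion of $\Psi$, the term $-\eta X(\tilde q)\tilde x$ and the second-order term produce $\eta^2\mathcal L\psi\ge\eta^2$. There is one discrepancy. In the Laplacian along $\mathcal N_z$, the coefficient of $\psi''$ is linear in $(P_z\tilde x)(P_z\tilde x)^\top$, whereas in $\mathcal L\psi$ it is the same linear function of $\tilde x\tilde x^\top$. These two matrices differ by $O(V^2)$. So the Laplacians differ by
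$$O\big(V^2/(\sqrt\eta+|\tilde x|^2)\big)=O\big(v(1+|r|^2/\eta)\big).$$
By the last bound of Lemma B.6, the term containing $y$ contributes $O(\eta|y|(\sqrt\eta+|\tilde q|))$. Altogether,
$$\mathbb E[\Psi^+-\Psi\mid\text{past}]\ge\eta^2-C\eta\sqrt v(\eta+|r|^2)-C\eta\sqrt\Psi\,U,\qquad|\Psi^+-\Psi|^2\lesssim\eta^2\Psi+\eta^4 .$$

Let $1/\mu_i=ut+C_3(t-i\eta^2)$ and $f_i=\exp(-\mu_i\Psi_i)$. For large $C_3$, the increase of $\mu_i$ cancels the second-order term $C\mu^2\eta^2\Psi$ in the expansion of the exponential. Using $\mu\sqrt\Psi\exp(-\mu\Psi)\le\sqrt\mu$ and $\mu\le1/(ut)$, we obtain
$$\mathbb E[f_{i+1}\mid\text{past}]\le\exp(-\mu_{i+1}\eta^2)f_i+\frac{C\sqrt v}{ut}\eta(\eta+|r|^2)+\frac{C}{\sqrt{ut}}\eta U .$$
The product of the contraction factors is at most $u^{1/C_3}$.

For $m=1$, we have $U=0$ and $\eta\sum|r|^2\lesssim v$. For $m=K$, Lemma B.8(2) and Cauchy–Schwarz give $\eta\sum\mathbb EU\le C_A\sqrt\beta\,t$. Telescoping the last inequality of that part, and using $|r(\bar\theta)|^2\lesssim\operatorname{avg}_k|r_k|^2+vS$, gives $\eta\sum\mathbb E|r|^2\le C_Av$.

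Thus $\mathbb E[f_{\rm end};\text{no stop}]$ is bounded by the right side of (8). If $\operatorname{err}\le ut$, then $\Psi\lesssim ut$ and $f_{\rm end}\ge c$. ∎

*Proof of the lower bound in Theorem 3.1(1).* We use (7), with $A$ large enough that $\exp(-cA)$ is negligible relative to $p$. Below, "small probability" means a small multiple of $p$. We split into three cases using a small constant $c_2$, which is chosen after the parameters of the first two cases. The upper limit on $\kappa$ is chosen last.

**Short rounds: $\beta h\le c_2$.** Here $\kappa\asymp1/\beta$, $\beta v\le2(A+2)$, $h\le c_2\kappa$ and $\sqrt\eta\le\sqrt{c_2}\,\kappa$. Apply Lemma B.11 with $m=K$ to the final rounds, of total slow time $t\in[\epsilon\kappa,2\epsilon\kappa]$.

Choose $u$ small and then $\epsilon$ small, so that the first and third terms of (8) are small. The second term tends to zero with $\kappa$. Taking $c_2$ small ensures $\sqrt\eta\le ut$. It also makes the probability of a stop within these rounds, $O((t/h)\exp(-cv/h))$, small. Hence $\operatorname{err}(\bar\theta_R)\ge u\epsilon\kappa$ outside a small probability.

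**Long rounds: $\beta h\ge1/c_2$.** Here $\kappa\asymp h$ and $\eta\le c_2h^2$. Condition on the start of the last round and follow worker 1. Choose small $u$ and $\omega$, and then $\epsilon\ll u\omega^4$.

Since $D_1\lesssim v$ before stopping, there is a deterministic step, with remaining slow time $h'\in[\epsilon h,2\epsilon h]$, at which
$$\mathbb E[|r_1|^2;\text{not stopped}]\lesssim\frac v{\epsilon\beta}\lesssim\frac{Ac_2}\epsilon h^2 .$$
By Lemma B.11 with $m=1$, the worker has error at least $uh/2$ at this step, outside a small probability. For small $c_2$, (G1) then gives $\rho\gtrsim uh$. Lemma B.4(4) gives $e^2\le\min\{h',\omega^4\ell^2\}$, where $\ell^2=\rho(\zeta)$ for a nearest $\zeta\in\Gamma$. Both statements hold outside a further small probability. Also $h'+\eta/h'\le\omega^4\ell^2$.

So Lemma B.7(1) applies to the remaining steps of this worker. The unit vector $a=\Pi\zeta/|\Pi\zeta|$ satisfies $|Pa|\ge1/2$ by Lemma B.2. By the Berry–Esseen and Chebyshev inequalities, the final value of $\langle a,\theta_1\rangle$ lies in any given interval of length $2\sqrt{\omega h'}$ with conditional probability $O(\sqrt\omega)+o(1)$. The other workers are independent of worker 1. Therefore, outside a small probability,
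$$\operatorname{err}(\bar\theta_R)\gtrsim\rho(\bar\theta_R)\ge\langle a,\bar\theta_R\rangle^2\ge\omega h'/K^2 .$$

**Intermediate rounds: $c_2<\beta h<1/c_2$.** Now $v\asymp\kappa\asymp\sqrt\eta$, with constants depending on $A$ and $c_2$. By Lemma B.8(3) and (G1), each residual has second moment $O(\eta)$ in the second half of the last round, before stopping.

During the last $\lfloor\epsilon'/\eta\rfloor$ steps, the mean therefore moves by $\eta\sum\bar\nu_t$ plus a term of expected norm $O(\epsilon'\sqrt\eta)$. Here $\bar\nu_t$ is the workers' mean injected noise. Near $Z$, the Jacobian of $r_\parallel$ has a bounded right inverse. So a fixed coordinate of $r_\parallel(\bar\theta)$ changes by a conditionally i.i.d. sum with standard deviation $\asymp\sqrt{\epsilon'\eta}$, plus a term of expected size $O(\epsilon'\sqrt\eta)$. By the Berry–Esseen and Markov inequalities, $|r_\parallel(\bar\theta_R)|\ge\epsilon'^{3/4}\sqrt\eta$ outside probability $O(\epsilon'^{1/4})+o(1)$. Take $\epsilon'$ small and use (G1). ∎

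*Proof of Theorem 3.1(2).* Fix any $\beta_0$ and let $\beta\le\beta_0$. Take a smooth $f\ge0$ on $\Gamma\setminus Z$ that equals $\sqrt{\log(1/\rho)}$ near $Z$ and $|\theta|^2$ near infinity. Let $\mathcal G$ be as in Lemma B.9(ii). Since $\delta_1\ge2$, Lemma B.2 gives
$$\mathcal Gf\le-\frac1{\rho\log^{3/2}(1/\rho)}+O(\rho^{-1/2})\le0$$
near $Z$. It also gives $\mathcal Gf\le C(1+f)$ near infinity, so this last bound holds on all of $\Gamma\setminus Z$.

Apply Lemma B.9(ii) on the compact set $\Omega=\{f\le\Lambda\}$. By Gronwall's inequality, the stopped value of $f$ at time $T$ has mean at most $C_T+o(1)$, where $C_T$ is independent of $\Lambda$. For large $\Lambda$, the sequence $\zeta_j$ therefore stays in $\Omega$ with probability at least $1-p/2$. The error is bounded below on $\Omega$, and $|\bar\theta_R-\zeta_R|=o(1)$ with probability $1-o(1)$. ∎
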